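# Every Predictor Entry Counts: Conditionally Tight Exponents for Action-Conditioned Predictive Representation Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-conditioned self-prediction fits one $d$-dimensional state representation together with a $d\times d$ predictor for each action. For symmetric tabular kernels and $d=1$, its optimal value is known to be computable within $\varepsilon$ in time $(1+1/\varepsilon)^{O(r)}\mathrm{poly}(L)$, where $r$ is the effective action rank and $L$ is the input length. We determine how far this guarantee can be extended and improved. For all fixed $r$ and $d$, grid search over the predictors takes time $L^{O(d^2)}\varepsilon^{-rd(d+1)/4}$. Under the Strong Exponential Time Hypothesis, no algorithm with the same dependence on $L$ can lower the exponent of $1/\varepsilon$ by more than an $O(r^{-1/2})$ fraction. This holds even for strictly positive symmetric kernels whose nontrivial eigenvalues all lie near $1/4$. Under the Exponential Time Hypothesis, the optimal exponent of $L/\varepsilon$ grows as $\Theta(rd^2)$ throughout the range $r\ge2$. The proof builds an instance in which almost all entries of the optimal predictors vary freely, stores part of a truth assignment in each entry, and realizes the resulting operators through random walks on quadratic forms.

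## 1 Introduction

A shared representation for several actions must make all of their effects predictable in the same coordinates. Khetarpal et al. (2024) formalize this goal with one linear predictor per action and find an optimal representation when the kernels are symmetric and share an eigenbasis. Anonymous (2026) shows that, without a shared eigenbasis, the centered and whitened objective is NP-hard to approximate at inverse polynomial accuracy, even for rapidly mixing kernels. That reduction uses a growing number $r$ of linearly independent centered action operators. For bounded $r$ and a single feature, the same work gives an approximation scheme based on a net of roughly $\varepsilon^{-r}$ points.

These results leave the cost of a small action space unresolved. They allow an algorithm with running time $f(r)\,\mathrm{poly}(L,1/\varepsilon)$, and they give no algorithm for several features and general noncommuting actions. With $d$ features, the optimal predictors are symmetric matrices with up to $rd(d+1)/2$ independent entries. Since the predictors are obtained by regression from only $d$ vectors, one might hope to avoid searching most of these entries.

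In this paper, we show that standard complexity hypotheses rule out this hope. The main difficulty is that the solver may mix features arbitrarily, so a reduction cannot assign a separate constraint to each feature or pair of features. We overcome it with an exactly solvable instance whose maximizers include a large manifold and whose objective falls quadratically away from them. A second difficulty is positivity, since shrinking an operator until it fits inside the uniform kernel would lose a constant factor in the exponent. Our contributions are as follows.

(1) Under the Strong Exponential Time Hypothesis (SETH), an algorithm with running time $O(L^c\varepsilon^{-\alpha})$, $c\ge2$, must satisfy
$$\alpha\ge K/2-2\sqrt{cK},\qquad K=(r-4)\,d(d+1)/2,$$
for every $r\ge5$ and $d\ge1$. The hard kernels are symmetric, strictly positive and rapidly mixing, and their centered signal is bounded away from zero.

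(2) For symmetric kernels and every fixed $r$ and $d$, we give an algorithm with $c=O(d^2)$ and $\alpha=rd(d+1)/4$. As $r$ grows, the two bounds agree in their leading constant, uniformly in $d$.

(3) Under the Exponential Time Hypothesis (ETH), $c+\alpha=\Omega(rd^2)$ for every $r\ge2$. Thus two actions already force an exponent quadratic in the number of features.

## 2 Preliminaries

**Centered and whitened prediction.** Let $T_1,\dots,T_m$ be symmetric stochastic matrices on $n>d$ states. Following Anonymous (2026), we study
$$J_d=\max_{\Phi^\top\mathbf 1=0,\ \Phi^\top\Phi=I_d}\ \frac1m\sum_{a=1}^m\|\Phi^\top T_a\Phi\|^2 .$$
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. The matrix $\Phi^\top T_a\Phi$ is the least squares predictor for action $a$, and $d-J_d$ is the smallest prediction loss. We write $s=d(d+1)/2$.

For symmetric operators $B_a$ on a Euclidean space $\mathcal H$, put $f_B(\Phi)=\sum_a\|\Phi^\top B_a\Phi\|^2$. Let $\mathrm{val}_d(B)$ be its maximum over isometries $\Phi:\mathbb R^d\to\mathcal H$. Then $mJ_d$ is the value of the centered operators $T_a|_{\mathbf 1^\perp}$. The dimension of their span is the *effective action rank*. The objective is unchanged when $\Phi$ is multiplied on the right by an orthogonal matrix, or when the actions are recombined by an orthogonal matrix.

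**Running times.** Fix $r$ and $d$, and let $c\ge2$ and $\alpha\ge0$. A *$(c,\alpha)$-algorithm* receives rational symmetric kernels of total encoding length $L$ and effective action rank at most $r$, together with $\varepsilon\in\{1/2,1/4,\dots\}$. It returns $J_d$ within $\varepsilon$ in time $O(L^c\varepsilon^{-\alpha})$. Constants multiplying a bound may depend on fixed parameters such as $r$ and $d$. Constants in exponents are absolute.

**Complexity hypotheses.** ETH asserts that, for some $\delta_0>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\delta_0v})$. SETH asserts that for every $\delta>0$ there is a width $w$ for which $w$-SAT cannot be decided in time $O(2^{(1-\delta)v})$ (Impagliazzo & Paturi, 2001). Appendix A discusses related work.

## 3 Computational Hardness

We first construct an objective with many optimal predictors (Section 3.1) and use their entries to encode satisfiability (Section 3.2). We then realize the operators as Markov kernels (Section 3.3) and derive the lower bounds (Section 3.4). Until Corollary 5, fix $r\ge5$ and put $k=r-1$.

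### 3.1 A Flat Family of Optimal Predictors

Let $0<\beta\le1$ and set
$$\theta=\frac1{1000d},\qquad t=\frac{\theta}{4-\beta^2},\qquad p=1-t .$$
Consider $\mathcal H=\mathcal X^{k+1}\oplus\mathcal Z$ with $\dim\mathcal X\ge d$. The summand $\mathcal Z$ will contain the extra directions created by the Markov embedding. Write an isometry in blocks as $\Phi=(X,Y_1,\dots,Y_k,Z)$. Put $A=X^\top X$ and $C_a=X^\top Y_a+Y_a^\top X$, and define
$$g(\Phi)=\sum_{a=1}^k\|C_a\|^2-(4-2\theta)\operatorname{Tr}(I-A)+\beta^2\|I-A\|^2 .$$

**Lemma 1 (Flat optimum and quadratic decay).**

(i) *Suppose $X^\top X=pI$, $Z=0$ and $Y_a=XS_a$, where the $S_a$ are symmetric and $\sum_aS_a^2=(t/p)I$. Then $\Phi$ is an isometry and $g(\Phi)=d\theta t$.*

(ii) *Every isometry with $g(\Phi)\ge0$ satisfies, with $S_a=C_a/(2p)$,*
$$g(\Phi)\le d\theta t-2\Big(\|A-pI\|^2+\sum_a\|Y_a-XS_a\|^2+\|Z\|^2\Big).$$

*Proof.* In (i), $\Phi^\top\Phi=pI+tI$ and $C_a=2pS_a$. Hence $g=d[4pt-(4-2\theta)t+\beta^2t^2]=d\theta t$.

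For (ii), we first show that $A$ is close to $I$. Put $G=\sum_aC_a^2$. Rotating the features, assume $Xe_i=\sqrt{p_i}\,u_i$ with orthonormal $u_i$ and $0\le p_i\le1$. Set $y^a_{ij}=\langle u_i,Y_ae_j\rangle$. Since $p_i/(1+p_j)+p_j/(1+p_i)\le1$, Cauchy–Schwarz gives
$$(C_a)_{ij}^2=\big(\sqrt{p_i}\,y^a_{ij}+\sqrt{p_j}\,y^a_{ji}\big)^2\le(1+p_j)(y^a_{ij})^2+(1+p_i)(y^a_{ji})^2 .$$
Whitening gives $\sum_{a,i}(y^a_{ij})^2\le1-p_j$. Therefore
$$\operatorname{Tr}G\le2\sum_j(1-p_j^2)=4\operatorname{Tr}(I-A)-2\|I-A\|^2 .$$
It follows that $0\le g\le2\theta\sqrt d\,\|I-A\|-\|I-A\|^2$, so $\|I-A\|\le2\theta\sqrt d$ and $\operatorname{Tr}G\le8\theta d$. With $H=A-pI$, we obtain
$$\|H\|\le0.003,\qquad \sum_a\|S_a\|^2\le1/400. \tag{1}$$

Next put $R_a=Y_a-XS_a$ and $\eta^2=\sum_a\|R_a\|^2+\|Z\|^2$. Expanding the squares gives
$$\eta^2=\operatorname{Tr}(I-A)-\frac{\operatorname{Tr}G}{4p}+\frac{\langle H,G\rangle}{4p^2}. \tag{2}$$
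The whitening identity $I-A=\sum_aY_a^\top Y_a+Z^\top Z$ reads $tI-H=G/(4p)+\Xi$, where
$$\Xi=\sum_a\big(S_aHS_a+S_aX^\top R_a+R_a^\top XS_a+R_a^\top R_a\big)+Z^\top Z .$$
Using it in the last term of (2) yields
$$\operatorname{Tr}G=4p\operatorname{Tr}(I-A)-4p\eta^2+4t\operatorname{Tr}H-4\|H\|^2-4\langle H,\Xi\rangle .$$
Substitute this and $I-A=tI-H$ into $g$. The coefficient of $\operatorname{Tr}H$ is $2(4-\beta^2)t-2\theta=0$, which leaves
$$g=d\theta t-(4-\beta^2)\|H\|^2-4p\eta^2-4\langle H,\Xi\rangle .$$
By (1), $\|\Xi\|\le\|H\|/400+\eta/10+\eta^2$, and so $4|\langle H,\Xi\rangle|\le(\|H\|^2+\eta^2)/4$. This proves (ii). □

Any sufficiently small symmetric matrices $S_1,\dots,S_{k-1}$ therefore occur at a global maximizer, because $S_k$ can complete their sum of squares. We will use $S_1$ and $S_2$ to fix a basis of the feature space. The remaining $K=(r-4)s$ entries will hold an assignment.

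### 3.2 Storing an Assignment in the Predictors

Consider a CNF formula with $M\ge1$ clauses and $K\ell$ variables, divided into $K$ blocks of size $\ell$. Let $\Lambda$ be a symmetric contraction on a space $V$ of dimension $2Q$. Fix an orthonormal eigenbasis, with eigenvalues $\lambda_i$. Assume that some set $\mathcal I$ of $2^\ell$ indices has eigenvalues at pairwise distance at least $1/Q$. Section 3.3 supplies $V$ and $\Lambda$.

Identify the assignments to each block with $\mathcal I$. Let $F_{\mu j}\subseteq\mathcal I$ consist of the assignments to block $j$ that make no literal of clause $\mu$ true. Thus $(i_1,\dots,i_K)$ violates $\mu$ exactly when $i_j\in F_{\mu j}$ for all $j$.

Let $\mathcal P$ be the set of $s$ positions on or above the diagonal of a $d\times d$ matrix. For $e\in\mathcal P$, let $E_e$ have ones at $e$ and at its transpose, and zeros elsewhere. Fix a bijection $j\mapsto(a_j,e_j)$ from $[K]$ to $\{3,\dots,k-1\}\times\mathcal P$. Set
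$$\Gamma_1=\operatorname{diag}(1,\dots,d),\qquad\Gamma_2=\mathbf 1\mathbf 1^\top,\qquad\nu=\sqrt{\theta/(4kd^2)} .$$
Only scalar matrices commute with both $\Gamma_1$ and $\Gamma_2$.

Take $\mathcal X=\mathbb R^{\mathcal U}\otimes\mathbb R^d$, where $\mathcal U=[M]\times[K]\times(\{0\}\cup\mathcal P)\times[2Q]$. Then $X$ and $Y_a$ are stacks of $d\times d$ blocks $X_u$ and $Y_{a,u}$, indexed by $u\in\mathcal U$. The first group of constraints is
$$Y_{a,u}=\nu\Gamma_aX_u\qquad(a=1,2), \tag{3}$$
$$Y_{a_j,(\mu,j,0,i)}=\nu\sum_{e\in\mathcal P}E_eX_{(\mu,j,e,i)},\qquad X_{(\mu,j,e_j,i)}=\lambda_iX_{(\mu,j,0,i)} . \tag{4}$$
Write $X_{\mu j}(F)=\sum_{i\in F}X_{(\mu,j,0,i)}$, with $X_{\mu,K+1}(F)=0$. The second group is
$$X_{(\mu,j,0,i)}=0\ \ (i\notin\mathcal I),\qquad X_{\mu j}(F_{\mu j})=X_{\mu,j+1}(\mathcal I),\qquad X_{\mu1}(\mathcal I)=X_{\mu+1,1}(\mathcal I)\ \ (\mu<M). \tag{5}$$

These equations act on $\Phi$ from the left. Their residuals are therefore $\mathcal L_1\Phi$ and $\mathcal L_2\Phi$, for linear maps defined on $\mathcal X^{k+1}$ and extended by zero. Every row and column of $\mathcal L_1$ has $O(1)$ bounded nonzero entries, so $\|\mathcal L_1\|_{\rm op}=O(1)$. The map $\mathcal L_2$ has $O(Q)$ entries $\pm1$ per row and $O(1)$ per column, so $\|\mathcal L_2\|_{\rm op}^2=O(Q)$. Put
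$$D=\mathcal L_1^\top\mathcal L_1+Q^{-2}\mathcal L_2^\top\mathcal L_2 .$$

Number the copies of $\mathcal X$ from $0$ to $k$. Let $\Omega_a$ exchange copies $0$ and $a$ and vanish on the others. Let $\Pi$ project onto the orthogonal complement of copy $0$ in $\mathcal H$. For $b\ge2$ and $\beta=(2-\theta)/b$, define $r$ operators
$$B_0=bI-\beta\Pi-(D\oplus D'),\qquad B_a=\Omega_a\oplus N_a\quad(1\le a\le k). \tag{6}$$
Here $D'$ and $N_a$ are any symmetric operators on $\mathcal Z$ with $I/2\preceq D'\preceq2I$ and $\|N_a\|_{\rm op}\le1$.

**Proposition 2 (Value gap).** *There are $b_0,\kappa>0$, depending only on $r$ and $d$, with the following property. Let $b\ge b_0$ and $\tau=b^2d+d\theta t$. If the formula is satisfiable, then $\mathrm{val}_d(B)=\tau$. Otherwise $\mathrm{val}_d(B)\le\tau-\kappa/(M^3Q^2)$.*

*Proof.* Put $\Delta=\operatorname{Tr}\Phi^\top(D\oplus D')\Phi\ge\|Z\|^2/2$. We have $\Phi^\top\Pi\Phi=I-A$, and $\Phi^\top B_a\Phi=C_a+Z^\top N_aZ$ for $a\ge1$. Expansion gives
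$$f_B(\Phi)=b^2d+g(\Phi)-2b\Delta+O(\Delta),$$
with a constant independent of $b$. For large $b_0$,
$$f_B(\Phi)\le b^2d+g(\Phi)-\Delta, \tag{7}$$
with equality when $\Delta=0$. In particular, Lemma 1 gives $f_B\le\tau$.

*A satisfying assignment.* Let $(i_1,\dots,i_K)$ satisfy the formula. Put $S_1=\nu\Gamma_1$ and $S_2=\nu\Gamma_2$, and define symmetric $S_3,\dots,S_{k-1}$ by $(S_{a_j})_{e_j}=\nu\lambda_{i_j}$. Each has operator norm at most $\nu d$. Since $k\nu^2d^2=\theta/4\le t/p$, we can set $S_k=((t/p)I-\sum_{a<k}S_a^2)^{1/2}$. Define
$$z_{(\mu,j,0,i)}=\mathbb 1[i=i_j]\prod_{j'<j}\mathbb 1[i_{j'}\in F_{\mu j'}],\qquad z_{(\mu,j,e,i)}=\nu^{-1}(S_{a_j})_e\,z_{(\mu,j,0,i)} .$$
Normalize this nonzero vector, and take $X=\sqrt p\,z\otimes I_d$, $Y_a=XS_a$ and $Z=0$. Equations (3)–(5) hold. In the middle equation of (5), the case $j=K$ uses that clause $\mu$ is satisfied. Hence $\Delta=0$, and Lemma 1(i) gives $f_B=\tau$.

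*Rigidity of the features.* Now suppose the formula is unsatisfiable and $f_B(\Phi)=\tau-\rho^2$ with $\rho\ge0$. By decreasing $\kappa$, we may assume $\rho^2\le d\theta^2/4$, so that $g(\Phi)\ge0$. Equation (7) and Lemma 1(ii) give bounded symmetric matrices $S_a$ with
$$A=pI+O(\rho),\qquad Y_a=XS_a+O(\rho),\qquad\|\mathcal L_1\Phi\|\le\rho,\qquad\|\mathcal L_2\Phi\|\le Q\rho .$$
All matrix and vector errors below are measured in $\|\cdot\|$.

By (3), $\nu(I\otimes\Gamma_a)XX^\top=XS_aX^\top+O(\rho)$ for $a=1,2$. Since $XS_aX^\top$ is symmetric, the commutator of $XX^\top$ with $I\otimes\Gamma_a$ is $O(\rho)$. On $d\times d$ matrices, the linear map $W\mapsto([\Gamma_1,W],[\Gamma_2,W])$ vanishes only on scalars. Its smallest nonzero singular value depends only on $d$. Applying this to each block gives
$$XX^\top=\Psi\otimes I_d+O(\rho),\qquad\Psi_{uv}=\operatorname{Tr}(X_uX_v^\top)/d .$$

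The matrix $XX^\top$ has $d$ eigenvalues $p+O(\rho)$, and the others are zero. For symmetric matrices, the Euclidean distance between ordered spectra is at most the Frobenius distance (Hoffman & Wielandt, 1953). Thus $\Psi=pzz^\top+O(\rho)$ for some unit vector $z$. Consequently
$$X=p^{-1}XX^\top X+O(\rho)=z\otimes X'+O(\rho),\qquad X'=(z^\top\otimes I_d)X .$$
Since $X'^\top X'=pI+O(\rho)$, the matrix $X'/\sqrt p$ is within $O(\rho)$ of an orthogonal matrix. After rotating the features,
$$X=\sqrt p\,z\otimes I_d+O(\rho),\qquad Y_a=\sqrt p\,z\otimes S_a+O(\rho). \tag{8}$$

*Decoding.* Write $z_{\mu ji}=z_{(\mu,j,0,i)}$, $y_j=(S_{a_j})_{e_j}/\nu$ and $\xi=Q\rho$. Substituting (8) into (4) and comparing entries gives
$$\sum_{\mu,j,e,i}\big(z_{(\mu,j,e,i)}-\nu^{-1}(S_{a_j})_ez_{\mu ji}\big)^2=O(\rho^2),\qquad\sum_{\mu,j,i}(y_j-\lambda_i)^2z_{\mu ji}^2=O(\rho^2). \tag{9}$$
Likewise, $z$ satisfies the scalar version of (5) with total error $O(\xi)$.

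Choose $i_j\in\mathcal I$ minimizing $|y_j-\lambda_{i_j}|$. The other eigenvalues indexed by $\mathcal I$ are $1/Q$-separated and lie at distance at least $1/(2Q)$ from $y_j$. Hence $\sum_{i\in\mathcal I\setminus\{i_j\}}(y_j-\lambda_i)^{-2}=O(Q^2)$. Cauchy–Schwarz and (9) give, for every $\mu$ and $j$,
$$\sum_{i\in\mathcal I\setminus\{i_j\}}|z_{\mu ji}|=O(\xi).$$
Put $x_{\mu j}=z_{\mu ji_j}$ and $x_{\mu,K+1}=0$. Equations (5) now imply
$$x_{\mu,j+1}=\mathbb 1[i_j\in F_{\mu j}]\,x_{\mu j}+O(\xi),\qquad x_{\mu+1,1}=x_{\mu1}+O(\xi).$$

The assignment $(i_1,\dots,i_K)$ violates some clause $\mu^*$. The first recursion then gives $x_{\mu^*1}=O(\xi)$, and the two recursions together give $x_{\mu j}=O(M\xi)$ for all $\mu,j$. The coordinates with $i\notin\mathcal I$ have total norm $O(\xi)$ by (5). Thus $\sum z_{\mu ji}^2=O(M^3\xi^2)$. The first bound in (9) extends this estimate to all coordinates of $z$. We conclude that $1=\|z\|^2=O(M^3Q^2\rho^2)$. □

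### 3.3 A Markov Embedding with Small Loss

The gap above is about $Q^{-2}$. To preserve its exponent, the embedding may shrink the operators only by a small power of $Q$, although their rank exceeds $Q$. We achieve this by enlarging the state space polynomially.

Call an operator on $\mathbb R^{n_1}\otimes V$ *$C$-admissible* if it has the form
$$B=\sum_{j=0}^2B^{(j)}\otimes\Lambda^j+R,$$
where the $B^{(j)}$ are symmetric with entries in $[-C,C]$, and $R$ is symmetric with $\|R\|_{\rm op}\le C/Q$.

**Lemma 3 (Embedding).** *Let $h\ge1$, let $q$ be an odd prime, and put $Q=(q^h-1)/2$. Let $\mathcal G$ be the set of symmetric $h\times h$ matrices over $\mathbb F_q$. There are a $2Q$-dimensional space $V\subset\mathbb R^{\mathcal G}$ of centered functions and a symmetric operator $\Lambda$ on $V$ such that:*

(i) *The spectrum of $\Lambda$ consists of two copies of the list $\cos(2\pi i/Q)$, $0\le i<Q$.*

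(ii) *For every $C$-admissible $B$, there is a symmetric stochastic kernel $T$ on $n=n_1|\mathcal G|$ states, with entries at least $1/(3n)$, for which*
$$4T|_{\mathbf 1^\perp}=I+\sigma(B\oplus N),\qquad\sigma=\frac1{3Cn_1q},\qquad\|N\|_{\rm op}\le\frac{3Cn_1}q .$$
*Here $N$ acts on the orthogonal complement of $\mathbb R^{n_1}\otimes V$ in $\mathbf 1^\perp$.*

*Proof.* Let $\omega$ be a primitive $q$th root of unity. The characters of the additive group $\mathcal G$ are $\chi_A(x)=\omega^{\operatorname{Tr}(Ax)}$ for $A\in\mathcal G$. Fix a nonsquare $\zeta\in\mathbb F_q$, and let $v,w$ be independent uniform vectors in $\mathbb F_q^h$. Let $P_+$ be the random walk that adds $vv^\top-ww^\top$. Let $P_-$ add $vv^\top-\zeta ww^\top$.

After diagonalizing $A$ by congruence, $\mathbb E\,\omega^{v^\top Av}$ is a product of $\operatorname{rank}A$ normalized quadratic Gauss sums. Each has modulus $q^{-1/2}$ and changes sign when its coefficient is multiplied by $\zeta$. Therefore
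$$P_\pm\chi_A=(\pm1/q)^{\operatorname{rank}A}\chi_A . \tag{10}$$
These eigenvalues are real, so both walks are symmetric. Let $V_\rho$ consist of the real functions in the span of the characters of rank $\rho$, and put $V=V_1$. A symmetric matrix of rank one equals exactly one of $uu^\top$ and $\zeta uu^\top$, with $u\neq0$ determined up to sign. Thus $\dim V=2Q$.

Let $\mathsf g$ be the matrix of multiplication by a generator of $\mathbb F_{q^h}^\times$. The permutation $x\mapsto\mathsf g^\top x\mathsf g$ induces the operator $U\chi_A=\chi_{\mathsf gA\mathsf g^\top}$. It preserves rank, so it commutes with $P_\pm$. It permutes the characters of rank one in two cycles of length $Q$. The symmetric stochastic matrix $\Lambda=(U+U^{-1})/2$, restricted to $V$, therefore satisfies (i).

Define
$$P=\frac1{6n_1}\sum_{j=0}^2\Big[\big(\mathbf 1\mathbf 1^\top+B^{(j)}/C\big)\otimes P_+\Lambda^j+\big(\mathbf 1\mathbf 1^\top-B^{(j)}/C\big)\otimes P_-\Lambda^j\Big].$$
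This matrix is symmetric and nonnegative, and its rows sum to one. By (10), its restriction to $\mathbb R^{n_1}\otimes V_\rho$ is
$$\frac{q^{-\rho}}{3Cn_1}\sum_jB^{(j)}\otimes\Lambda^j\quad(\rho\text{ odd}),\qquad\frac{q^{-\rho}}{3n_1}\sum_j\mathbf 1\mathbf 1^\top\otimes\Lambda^j\quad(\rho\text{ even}).$$
For $\rho=1$ this is $\sigma(B-R)$. For $\rho=0$ it vanishes on centered vectors. For $\rho\ge2$ its operator norm is at most $q^{-2}=\sigma\cdot3Cn_1/q$.

Extend $R$ by zero. Translation invariance of $V$ shows that the projection onto $\mathbb R^{n_1}\otimes V$ has all diagonal entries equal to $2Q/|\mathcal G|$. Every entry of $R$ is thus at most $2Cn_1/n$ in absolute value, and every entry of $\sigma R$ is at most $2/(3qn)$. The kernel
$$T=\tfrac14I+\tfrac14(P+\sigma R)+\tfrac1{2n}\mathbf 1\mathbf 1^\top$$
has the properties in (ii). □

### 3.4 Hardness of Approximating the Optimal Value

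**Theorem 4 (Lower bound on the accuracy exponent).** *Assume SETH. Fix $r\ge5$ and $d\ge1$, and put $K=(r-4)d(d+1)/2$. Every $(c,\alpha)$-algorithm satisfies*
$$c(h+1)+2\alpha(1+1/h)\ge K\qquad\text{for all integers }h\ge1. \tag{11}$$
*In particular, $\alpha\ge K/2-2\sqrt{cK}$. This holds even if the algorithm need only handle $r$ strictly positive symmetric kernels whose centered operators have spectrum in $[0.24,0.26]$.*

*Proof.* Fix $h$ and a formula of fixed width without repeated clauses. Pad it to $K\ell$ variables. Let $q$ be the least odd prime with $q^h\ge25\cdot2^\ell$. Then $Q\ge12\cdot2^\ell$, Bertrand's postulate gives $Q=O(2^\ell)$, and $M=Q^{o(1)}$. The values $\cos(2\pi i/Q)$ with $Q/6\le i\le Q/3$ are $1/Q$-separated. There are at least $2^\ell$ of them, so they supply $\mathcal I$.

*The kernels.* Identify $\mathcal X^{k+1}$ with $\mathbb R^{n_1}\otimes V$, where $n_1=O(M)$. Equations (3) and (4) treat every index $i$ in the same way, except for the factor $\lambda_i$. Hence $\mathcal L_1=\mathcal L^{(0)}\otimes I+\mathcal L^{(1)}\otimes\Lambda$ with bounded $\mathcal L^{(0)}$ and $\mathcal L^{(1)}$. Also $\|Q^{-2}\mathcal L_2^\top\mathcal L_2\|_{\rm op}=O(1/Q)$. Thus $\Omega_1,\dots,\Omega_k$ and $\Omega_0:=I-\beta\Pi-D$, all viewed on $\mathcal X^{k+1}$, are $O(1)$-admissible, uniformly in $\beta\in(0,1]$.

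Take an orthogonal matrix $(o_{aa'})_{0\le a,a'\le k}$ whose column $0$ equals $\mathbf 1/\sqrt r$. Choose $C=C(r,d)$ so that each $\sum_{a'}o_{aa'}\Omega_{a'}$ is $C$-admissible for every $\beta$. This fixes $\sigma$. Set $b=1+\sqrt r/\sigma$ and $\beta=(2-\theta)/b$. Apply Lemma 3 to these $r$ combinations to obtain $T_0,\dots,T_k$.

On $\mathbf 1^\perp$, undoing the orthogonal recombination gives
$$\frac4\sigma\sum_ao_{aa'}T_a=\mathbb 1[a'=0]\,(b-1)I+(\Omega_{a'}\oplus N_{a'}),\qquad\|N_{a'}\|_{\rm op}=O(M/q)=o(1).$$
For large $\ell$, these are the operators (6) with $D'=(1-\beta)I-N_0$ and $b\ge b_0$. Hence $J_d=\sigma^2\mathrm{val}_d(B)/(16r)$. By Proposition 2, the satisfiable and unsatisfiable values are separated by
$$\Omega(M^{-5}q^{-2}Q^{-2})=Q^{-2-2/h-o(1)} .$$
There are $n=Q^{(h+1)/2+o(1)}$ states, and every centered eigenvalue is $1/4+o(1)$.

*Encoding.* The discrete Fourier transform along one cycle of characters gives explicit complex eigenvectors of $\Lambda$. For each index in $\mathcal I$, normalize a real or imaginary part that carries at least a third of the squared norm. The remaining eigenvectors enter $\mathcal L_2^\top\mathcal L_2$ only through the projection onto their span. All kernel entries, and the threshold, can therefore be computed to $O(\log n)$ bits in time $n^{3+o(1)}$.

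Round the off-diagonal entries symmetrically to a sufficiently fine inverse polynomial grid, and adjust the diagonal to restore the row sums. The value $J_d$ changes by at most $2d$ times the largest change in operator norm. Thus positivity, the spectral promise and half of the gap survive. The encoding length is $L=Q^{h+1+o(1)}$.

*The exponents.* Since $c\ge2$, the construction takes time $O(L^c)$. A $(c,\alpha)$-algorithm therefore decides the formula in time $Q^{c(h+1)+2\alpha(1+1/h)+o(1)}$. There are $\Theta(Q^K)$ assignments, and the leading exponent does not depend on the width. SETH gives (11).

For the last assertion we may assume $c\le K$ and $\alpha\le K/2$. With $h=\lceil\sqrt{K/c}\,\rceil$, we have $c(h+1)\le3\sqrt{cK}$ and $2\alpha/h\le\sqrt{cK}$. Then (11) gives $2\alpha\ge K-4\sqrt{cK}$. □

**Corollary 5 (Every action rank above one).** *Assume ETH. There is an absolute constant $\delta_1>0$ such that, for all $r\ge2$ and $d\ge1$, every $(c,\alpha)$-algorithm satisfies $c+\alpha\ge\delta_1rd^2$. This holds for strictly positive symmetric kernels.*

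*Proof.* For $r\ge5$, the preceding reduction with $h=1$ gives $2c+4\alpha\ge\delta_0K\ge\delta_0rd^2/10$. For $r\le4$ and $d\le5$, the convention $c\ge2$ suffices.

Let $r\le4$ and $d\ge6$. Construct the instance with five actions, $h=1$ and dimension $d'=\lfloor d/6\rfloor$. Its size and reciprocal gap are $Q^{O(1)}$. Apply Lemma 8 of Appendix B to its centered operators, taking $\gamma$ to be a large constant multiple of the reciprocal gap. This gives two operators $A_0,A_1$ of operator norm at most four, on a space of dimension $n'=Q^{O(1)}$. Their value at dimension $d$ has gap $Q^{-O(1)}$.

Identify this space isometrically with $\mathbf 1^\perp\subset\mathbb R^{n'+1}$. The kernels $T_a=(\mathbf 1\mathbf 1^\top+A_a/8)/(n'+1)$ are symmetric, stochastic and strictly positive. After rounding as before, the algorithm decides 3-SAT in time $Q^{O(c+\alpha)}$. The formula has $\Theta(Q^{d'(d'+1)/2})$ assignments, so ETH gives $c+\alpha=\Omega(d^2)$ with an absolute constant. □

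## 4 Optimization under Bounded Action Rank

The matching algorithm searches over predictor tuples and solves for the representation at each grid point. We use the following result of Grigoriev & Pasechnik (2005, Theorem 1.2 and Corollary 1.6). Let $\mathcal Q:\mathbb R^v\to\mathbb R^u$ have integer polynomial coordinates of degree at most two, and let $\mathsf p$ be an integer polynomial of degree at most two. Whether $\mathsf p\circ\mathcal Q$ has a real zero can be decided in $(2v)^{O(u)}$ arithmetic operations, on integers whose length is at most $(2v)^{O(u)}$ times that of the input.

**Theorem 6 (Approximation at every fixed dimension).** *There is an absolute constant $C_0\ge2$ such that, for all $r,d\ge1$, a deterministic $(C_0d^2,\ rd(d+1)/4)$-algorithm exists.*

*Proof.* Put $B_a=T_a-\mathbf 1\mathbf 1^\top/n$. As $x$ and $y$ range over states, the vectors $(B_a(x,y))_{a\le m}$ span a space $\mathcal A\subseteq\mathbb R^m$ of dimension at most $r$. For feasible $\Phi$, the predictor tuple $C(\Phi)=(\Phi^\top B_a\Phi)_a$ lies in $\mathcal A\otimes\mathrm{Sym}_d$. This space has dimension $u\le rs$. If $u=0$, return zero. Otherwise, rational Gram–Schmidt and rescaling give a rational orthogonal basis with lengths in $[1,2]$.

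Let $w=\lceil\sqrt{2du/\varepsilon}\,\rceil$. Enumerate the tuples $W$ whose coefficients in this basis are multiples of $1/w$ and have largest absolute value one. There are $O(\varepsilon^{-(u-1)/2})$ of them. Define
$$\psi(W)=\max\Big\{0,\ \max_\Phi\langle W,C(\Phi)\rangle\Big\}.$$
Cauchy–Schwarz gives $\psi(W)^2/(m\|W\|^2)\le J_d$.

If $J_d>0$, scale an optimal predictor tuple so that its largest absolute coefficient is one. It then has norm at least one and lies within $\sqrt u/w$ of a grid point $W$. The angle $\varphi$ between them is acute, with $\sin^2\varphi\le\varepsilon/(2d)$. Since $J_d\le d$,
$$\frac{\psi(W)^2}{m\|W\|^2}\ge J_d\cos^2\varphi\ge J_d-\frac\varepsilon2 .$$

For rational $y>0$, the inequality $\psi(W)\ge y$ holds exactly when
$$\Phi^\top\mathbf 1=0,\qquad\Phi^\top\Phi=I,\qquad\langle W,C(\Phi)\rangle=y+z^2$$
has a real solution $(\Phi,z)$. These are $d+s+1$ equations of degree at most two. Clear denominators and apply the cited result, with $\mathsf p$ the sum of squares. Bisection evaluates each ratio within $\varepsilon/2$ in time $n^{O(d^2)}\mathrm{poly}(L,\log(1/\varepsilon))$. Return the largest estimate. The spare factor $\varepsilon^{-1/2}$ absorbs the logarithms. □

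**Corollary 7 (Optimal exponents).** *Let $\alpha^*(r,d)$ be the infimum of $\alpha$ over all $(C_0d^2,\alpha)$-algorithms. Under SETH,*
$$\alpha^*(r,d)=\big(1-O(r^{-1/2})\big)\,\frac{r\,d(d+1)}4 .$$
*Under ETH, the infimum of $c+\alpha$ over all $(c,\alpha)$-algorithms is $\Theta(rd^2)$ for $r\ge2$. The implied constants are absolute.*

*Proof.* Theorem 6 gives both upper bounds. For $r\ge5$, Theorem 4 and $d^2\le2s$ give $\alpha^*\ge rs/2-2s-2s\sqrt{2C_0r}$. Smaller $r$ are covered by the implied constant. Corollary 5 gives the second lower bound. □

## 5 Conclusion

For symmetric tabular kernels, bounded effective action rank permits polynomial time approximation at every fixed representation dimension. Under ETH, the degree of that polynomial must grow like the number of predictor entries as soon as there are two actions. Under SETH and for large action rank, each entry costs essentially a factor $\varepsilon^{-1/2}$ when the dependence on the input length is $L^{O(d^2)}$, and grid search attains this cost. Strict positivity and rapid mixing do not lower it. These are worst-case statements at inverse polynomial accuracy. For small fixed action rank, the leading constant remains open.

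## A Extended Related Work

**The shared objective.** The closest work is Anonymous (2026), which introduces effective action rank. Theorem 6 above extends its scalar approximation scheme to every fixed dimension. The anchor directions in Appendix B adapt an idea from its Corollary 3. For covariance matrices, the same compression objective is called common component analysis (Wang et al., 2011). Related tensor and biquadratic problems are NP-hard (Hillar & Lim, 2013; Ling et al., 2010), but those reductions do not identify the exponent at fixed $r$ and $d$.

**Nets and few quadratic constraints.** The second-order error of a net of directions is classical in computational geometry (Agarwal et al., 1992). Shi & Wu (2011) and Brandão & Harrow (2015) use nets for separable states and operator norms. Algorithms for few quadratic equations go back to Barvinok (1993). See Tang et al. (2026) for recent work on tractable quadratic programs with orthogonality constraints. Our upper bound combines these established tools, and the main contribution is the lower bound.

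**Parameterized lower bounds.** Dividing a formula into a fixed number of blocks follows Pătraşcu & Williams (2010). Knauer et al. (2013) store a discrete choice in a few real coordinates to prove parameterized hardness of norm maximization over polytopes given by inequalities. In their setting, a forbidden pair of choices can be removed by adding an inequality. Our feasible predictors are determined indirectly by an isometry. Lemma 1 and the rigidity argument make their entries individually available to the reduction.

**Walks with many large eigenvalues.** Lemma 3 draws on the short code of Barak et al. (2011), in which a walk on low-degree polynomials has many large eigenvalues relative to its size. The Gauss sum calculation is standard. We combine two walks with opposite eigenvalues on the same subspace to realize signed operators by positive kernels.

## B Reduction to Two Actions

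**Lemma 8.** *Let $d\ge6$, $d'=\lfloor d/6\rfloor$ and $j=d-6d'$. Let $B_1,\dots,B_5$ be symmetric contractions on $\mathbb R^n$, with $n\ge d'$. For every $\gamma$ sufficiently large in terms of $d$, there are explicit symmetric operators $A_0,A_1$ on $\mathbb R^{6n+j}$, of operator norm at most four, such that*
$$\mathrm{val}_d(A)=16j+6d'+\gamma^{-10}\big(\mathrm{val}_{d'}(B)+O(1/\gamma)\big).$$

*Proof.* We describe representations by their orthogonal projections $P$ and use two facts. First,
$$\|PBP\|^2=\operatorname{Tr}(PB^2)-\tfrac12\|[P,B]\|^2 .$$
Second, let $\bar P$ be the block diagonal part of $P$ in some orthogonal decomposition. There is a block diagonal projection $P'$ of the same rank as $P$ with $\|P-P'\|\le2\|P-\bar P\|$. Indeed, leading eigenvectors of $\bar P$, chosen within the blocks, give a nearest projection of that rank to $\bar P$. We call this operation rounding.

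Work first on $\mathbb R^{5n}\oplus\mathbb R^n$. Put $E=\bigoplus_{v=1}^5B_v$ and $\widehat B=\bigoplus_{v=1}^5(v\gamma^2I+B_v)$, and let $\iota x=(x,x,x,x,x)$. Define
$$U=\begin{pmatrix}\widehat B&\sqrt\gamma\,\iota\\ \sqrt\gamma\,\iota^\top&0\end{pmatrix},\qquad W=(\widehat B^2-E^2+\gamma I)\oplus5\gamma I,\qquad\Sigma=I\oplus(-I).$$
With $\eta=\gamma^{-5}$, set $A_0'=\Sigma(I-\eta^2W/2)$ and $A_1'=\eta U$. Since $\|U\|_{\rm op}^2+\|W\|_{\rm op}=O(\gamma^4)$, we have $\|A_0'\|_{\rm op}\le2$ and $\|A_1'\|_{\rm op}\le1$ for large $\gamma$.

*Separating the two summands.* Let $P$ have rank $6d'$, and put $x=\|P-\bar P\|$ for the decomposition $\mathbb R^{5n}\oplus\mathbb R^n$. Then
$$f_{A'}(P)=6d'-2x^2+\eta^2\big(\|PUP\|^2-\operatorname{Tr}(P\Sigma P\Sigma W)\big)+O(\eta^4\gamma^8).$$
Rounding changes the expression in parentheses by $O(\gamma^4x)$, and $O(\eta^2\gamma^4x)-2x^2\le O(\eta^4\gamma^8)$. Therefore
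$$\mathrm{val}_{6d'}(A')=6d'+\eta^2\big(\max\psi+O(\gamma^{-2})\big). \tag{12}$$
The maximum is over projections $P_+\oplus P_-$ of rank $6d'$, and
$$\psi=\operatorname{Tr}(P_+E^2)-\tfrac12\|[P_+,\widehat B]\|^2-\gamma\big(\operatorname{Tr}P_++5\operatorname{Tr}P_--2\operatorname{Tr}(\iota^\top P_+\iota P_-)\big).$$

*Identifying the six subspaces.* Using an optimal projection for $B$ in all six copies of $\mathbb R^n$ gives $\psi=\mathrm{val}_{d'}(B)$. Conversely, write $P_{uv}$ for the blocks of $P_+$, and now let $x^2=\sum_{u\ne v}\|P_{uv}\|^2$. Then
$$\|[P_+,\widehat B]\|^2\ge(\gamma^2-2)^2x^2+\sum_v\|[P_{vv},B_v]\|^2 .$$
Round $P_+$ to $\bigoplus_vP_v$, and put $y^2=\sum_v\|P_v-P_-\|^2$. We obtain
$$\psi\le\sum_v\|P_vB_vP_v\|^2-\gamma y^2+O(\gamma x)-\tfrac12(\gamma^2-2)^2x^2\le\sum_v\|P_vB_vP_v\|^2-\gamma y^2+O(\gamma^{-2}).$$
If $y\ge1$, this is negative for large $\gamma$. If $y<1$, all six projections have the same rank, which must be $d'$. The bound is then at most $\mathrm{val}_{d'}(B)+O(y)-\gamma y^2+O(\gamma^{-2})$. Thus $\max\psi=\mathrm{val}_{d'}(B)+O(1/\gamma)$.

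*Adding the remaining dimensions.* Set $A_0=A_0'\oplus4I_j$ and $A_1=A_1'\oplus0$. Every $d$-dimensional subspace meets $\mathbb R^{6n}$ in dimension at least $6d'$. It therefore has an orthonormal basis $[\Phi_1\ \Phi_2]$ whose first $6d'$ columns $\Phi_1$ lie in $\mathbb R^{6n}$. Let $\mu$ be the squared norm of the part of $\Phi_2$ in $\mathbb R^{6n}$.

Summed over both actions, the $(1,1)$ blocks of the compressions contribute at most $\mathrm{val}_{6d'}(A')$. The off-diagonal blocks contribute at most $10\mu$. The $(2,2)$ blocks contribute at most $\sum_a\|A_a\Phi_2\|^2\le16(j-\mu)+5\mu$. The total is at most $\mathrm{val}_{6d'}(A')+16j$, and including all $j$ added directions attains this bound. Together with (12), this proves the lemma. □
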